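# Accelerating Soft-Impute Must Raise Its Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soft-Impute is efficient when its iterates have low rank, because each iteration then needs only a few singular vectors. Yao and Kwok showed that momentum is compatible with its "sparse plus low-rank" structure and improves its rate from $O(1/T)$ to $O(1/T^2)$. We ask whether the ranks themselves survive acceleration. In the worst case they do not, however the acceleration is designed. For every $\eta\in(0,1]$, we construct matrix completion problems on which all Soft-Impute iterates have rank $O(1/\eta)$, so that Soft-Impute has error $O(1/M)$ after computing $M$ singular triplets. On the same problems, every method built on partial SVDs has worst-case error at least of order $M^{-1-\eta}$. An $O(1/T^2)$ rate thus requires SVDs of rank almost $T$. For general smooth convex losses, the bound holds for all randomized first-order algorithms. We also give a rank-capped accelerated algorithm, which shows that this trade-off between rank and rate is essentially tight.

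**Index Terms**—Matrix Completion, Soft-Impute, Proximal Algorithms, Acceleration, Lower Bounds

## 1 Introduction

Matrix completion predicts the missing entries of a matrix $O$ from those observed on a pattern $\Omega$. A standard formulation is

$$\min_X\ F(X)\equiv f(X)+\lambda\|X\|_*,\qquad f(X)=\tfrac12\|P_\Omega(X-O)\|_F^2. \tag{1}$$

Soft-Impute [1] solves (1) by repeated singular value thresholding (SVT). The matrix to be thresholded is the sum of a sparse matrix and the current iterate, and only its singular values above $\lambda$ are needed. An iteration is therefore cheap when the iterates have low rank.

Soft-Impute is a proximal algorithm, so momentum can improve its rate to $O(1/T^2)$ [2]. Tibshirani [3] suggested that this does not pay, because the iterations become more expensive. Yao and Kwok [4] answered with AIS-Impute. They observed that the extrapolated point combines just two iterates, so the matrix to be thresholded remains sparse plus low-rank. Their experiments show large speedups.

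This comparison assumes that the accelerated iterates have about the same rank as those of Soft-Impute. However, the two algorithms follow different trajectories. This leads to a question that, to our knowledge, has not been studied:

> If Soft-Impute has low rank at every iteration, can the problem be solved at an accelerated rate with SVDs of comparable rank?

In this paper, we show that the answer is no.

- We give a small example in which one momentum step raises the rank from $1$ to $n/3$ (Proposition 3.1).
- We show that no safeguard, such as truncation, restart or continuation, can recover the speedup. There are instances of (1) on which Soft-Impute has bounded rank and needs $O(1/\epsilon)$ singular triplets for accuracy $\epsilon$, while every SVD-based method needs on the order of $\epsilon^{-1/(1+\eta)}$ (Theorem 3.4).
- For general smooth convex losses, the same holds for all randomized algorithms with exact gradients and unlimited computation (Theorem 4.1). The sparse analogue holds for the Lasso.
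- Conversely, SVDs of rank $k+1$ always suffice for the rate $O(1/T^2+1/(kT))$ (Theorem 5.1).

Thus acceleration reduces the number of iterations, but in the worst case it leaves the total number of singular vectors essentially unchanged. In this sense Tibshirani's objection is correct. The proofs are collected in Appendix A.

**Notation.** The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and its spectral, Frobenius and nuclear norms are $\|X\|_\infty$, $\|X\|_F$ and $\|X\|_*$. The operator $P_\Omega$ sets the unobserved entries to zero, $P_\Omega^\perp=I-P_\Omega$, and $\|\Omega\|_1$ is the number of observations. The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $(\cdot)_+$ is the entrywise positive part. We write $a\lesssim b$ or $b\gtrsim a$ for $a=O(b)$.

## 2 Related Work

### 2.1 Soft-Impute and Its Acceleration

For a matrix with SVD $U\Sigma V^\top$, let $\mathrm{SVT}_\lambda(U\Sigma V^\top)=U(\Sigma-\lambda I)_+V^\top$. Soft-Impute starts from $X_0=0$ and iterates

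$$Z_t=X_t-\nabla f(X_t),\qquad X_{t+1}=\mathrm{SVT}_\lambda(Z_t). \tag{2}$$

We use the same name when $f$ is any convex, $1$-Lipschitz smooth function. The iterates converge to a solution $X_*$, and $F(X_T)-F(X_*)\le\|X_*\|_F^2/(2T)$ [2]. If they all have rank at most $r$, an SVD of rank $r+1$ suffices in each iteration. After $M=(r+1)T$ singular triplets,

$$F(X_T)-F(X_*)\le\frac{(r+1)\|X_*\|_F^2}{2M}. \tag{3}$$

AIS-Impute [4] applies (2) at the point $Y_t=X_t+\theta_t(X_t-X_{t-1})$, with $\theta_t=0,\frac14,\frac25,\dots$. It also uses restart, continuation and an approximate SVD. In the cost analysis of [4], a rank-$k$ SVD takes time proportional to $k\|\Omega\|_1$, plus terms for the low-rank factors. The total number of singular triplets is therefore the natural measure of work.

### 2.2 Low-Rank and Sparse First-Order Methods

Garber [5] showed that, under a gap condition at the solution, projected and accelerated gradient methods need only low-rank SVDs when started close to that solution. From an arbitrary start, block Frank–Wolfe [6] uses SVDs whose rank is that of the solution, but its rate is not accelerated. The complexity of methods based on such weak proximal steps is studied in [7]. Conditional gradient sliding [8] needs $O(\epsilon^{-1/2})$ gradients and $O(1/\epsilon)$ leading singular pairs.

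The classical lower bounds for Frank–Wolfe methods [9], [10] use problems whose solutions need many atoms. Soft-Impute has high rank on these problems too, so they do not address our question.

The closest question concerns $\ell_1$-regularized PageRank, where the proximal gradient iterates are always sparse. Fountoulakis and Yang [11] asked whether acceleration can keep this advantage. Martínez-Rubio, Wirth and Pokutta [12] gave sparse accelerated algorithms that exploit the sign pattern of the PageRank matrix, and the work done by standard acceleration is analyzed in [13]. Our Lasso bound shows that sparsity of the proximal gradient iterates is not enough by itself.

## 3 The Rank Cost of Acceleration

In this section, we first show that momentum can raise the rank. We then prove a lower bound for all SVD-based methods.

### 3.1 Momentum Can Raise the Rank

**Proposition 3.1.** *Let $n\ge6$ be a multiple of $3$, and let $A$ be the adjacency matrix of $n/3$ disjoint triangles. Observe the off-diagonal entries of $O=\mathbf 1\mathbf 1^\top+2A$, and let $\lambda=4$. Every Soft-Impute iterate has rank at most one. With exact SVT and no continuation, the first AIS-Impute step that uses momentum produces an iterate of rank $n/3$.*

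This example could be repaired by truncating the SVD or rejecting the step. We next define a class of methods that includes such repairs.

### 3.2 SVD-Based Methods

**Definition 3.1.** An *SVD-based method* with budget $M$ and precision $\varepsilon_0>0$ keeps a list of vector pairs $(u,v)$, initially empty. A matrix is *available* if it is a linear combination of the listed matrices $uv^\top$. The method may repeat the following operations.

1. Evaluate $F$ at an available matrix.
2. Choose available $Y,Y'$ and a stepsize $\mu>0$, with $\|Y\|_F,\|Y'\|_F,\mu,1/\mu\le1/\varepsilon_0$, and request a rank-$k$ SVD of $Z=Y'-\mu\nabla f(Y)$. A *valid answer* consists of $U,V$ with $k$ orthonormal columns each, such that
$$U^\top ZV=\mathrm{Diag}(s_1,\dots,s_k),\qquad s_i\ge\sigma_i(Z)-\varepsilon_0.$$
The $k$ column pairs are added to the list.

The requested ranks sum to at most $M$, and the output is an available matrix. All choices may be randomized. They may depend arbitrarily on $\lambda$, the matrix size, the objective values, the $s_i$, and the inner products among the returned vectors, but not on individual coordinates.

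When the SVD routine is treated as a black box, this covers Soft-Impute, AIS-Impute and (block) Frank–Wolfe. Any rule for momentum, restart, continuation, rank truncation or refitting of singular values is allowed.

The tolerance $\varepsilon_0$ is harmless to Soft-Impute. Let $X^+=\mathrm{SVT}_\lambda(Z)$ have rank at most $k$. Thresholding a valid answer gives the proximal objective value $\frac12\|Z\|_F^2-\frac12\sum_i(s_i-\lambda)_+^2$, which is within $\varepsilon_0\|X^+\|_*$ of the optimum. By strong convexity, the result is within $(2\varepsilon_0\|X^+\|_*)^{1/2}$ of $X^+$, whatever the value of $\lambda$.

### 3.3 A Hard Quadratic Program

It is easy to hide a sparse solution. In $\frac1{2N}(1-\sum_iz_i)^2+\frac12\sum_{i\ne j}z_i^2$, the one useful coordinate $z_j$ cannot be recognized until it is tried. However, the first gradient step activates all $N$ coordinates. We need an instance on which the proximal gradient method itself tries the candidates one at a time, and then grows the right one without activating the others.

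Fix $\eta\in(0,1]$. Let $d$ be the smallest even integer with $d\ge72/\eta$, and let $r=d+6\le80/\eta$. Let $N$ be a large integer such that $n=2N+d+2$ is a power of two. Set

$$\delta=N^{-\eta/3},\quad \kappa=\frac{\delta^2}N,\quad \alpha=\frac{\delta^3}N=N^{-1-\eta},\quad a=\frac{\alpha^6}4,\quad \tau=\delta\alpha a,\quad q=1-\alpha,\quad L=\lceil\log^2N\rceil.$$

Unless stated otherwise, implied constants depend only on $\eta$, and $o(\cdot)$ refers to $N\to\infty$.

The variable $x=(y,p,w,z)\in\mathbb R^n$ consists of a *delay line* $y\in\mathbb R^d$, a *clock* $p\in\mathbb R^2$, *switches* $w\in\mathbb R^N$ and *candidates* $z\in\mathbb R^N$. Write $\bar z=\sum_iz_i$, $y_0=1$ and $y_{d+1}=\bar z$. Define

$$c_i(p)=\frac{\alpha^2}4-(1-p_2)+2q^{iL}(1-p_1)-q^{2iL},$$

$$\begin{aligned}\Psi(x)={}&\frac\alpha2\sum_{i=0}^d(y_i-y_{i+1})^2+\frac\alpha2\|z\|^2+\frac\kappa2\bar z^2+\tau\bar z+\sum_{k=1}^2\frac{1-q^k}2(1-p_k)^2\\&+\sum_{i=1}^N\Big[\frac18w_i^2-\alpha^2w_i\big(z_i+c_i(p)\big)\Big],\end{aligned}$$

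and, for $j=1,\dots,N$,

$$Q_j(x)=\Psi(x)+\frac18\sum_{i\ne j}z_i^2-\frac\kappa2z_j^2,\qquad Q_0(x)=\Psi(x)+\frac18\|z\|^2.$$

Since $Q_0-Q_j=(\frac18+\frac\kappa2)z_j^2$, the index $j$ is hidden:

$$z_j=0\quad\Longrightarrow\quad Q_j(x)=Q_0(x)\ \text{ and }\ \nabla Q_j(x)=\nabla Q_0(x). \tag{4}$$

Consider projected gradient descent for minimizing $Q_j$ over $x\ge0$:

$$x(0)=0,\qquad \hat x(t)=x(t)-\nabla Q_j(x(t)),\qquad x(t+1)=(\hat x(t))_+. \tag{5}$$

It runs in two phases. In the first, the clock moves along a parabola, and $c_i(p)$ is positive only at time $iL$. Switch $i$ then fires once and gives $z_i$ a kick of size about $a$. A wrong candidate returns to zero before the next one is tried, while $z_j$ keeps its kick.

In the second phase, the delay line pushes all the candidates equally. The push grows like $t^d$, which is gradual enough for $z_j$ to keep up. Through the term $\frac\kappa2(\bar z^2-z_j^2)$, this candidate holds all the others at zero without slowing itself.

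**Proposition 3.2.** *For $N$ large enough and every $j\in\{1,\dots,N\}$, the following hold.*

*(i) The Hessian $K_j$ of $Q_j$ satisfies $c_0\alpha I\preceq K_j\preceq I/3$, where $c_0>0$ depends only on $\eta$. The minimizer $x_*$ over $x\ge0$ and all iterates $x(t)$ have norm $O(1)$.*

*(ii) $\inf_{x\in\mathbb R^n}Q_0(x)-Q_j(x_*)\gtrsim\alpha$.*

*(iii) For every $t$, all but at most $r$ entries of $\hat x(t)$ are at most $-\tau/4$.*

### 3.4 Embedding in Matrix Completion

Next, we realize (5) as a run of Soft-Impute with the square loss and unit stepsize. The coordinates of $x$ become singular values.

**Proposition 3.3.** *Fix a large $N$ and $j\in\{1,\dots,N\}$. There are a pattern $\Omega$, matrices $U,V$ with $n$ orthonormal columns, and data $O$ for each $\lambda$, with the following properties. Write $E(x)=U\,\mathrm{Diag}(x)V^\top$.*

*(i) $F(E(x))=Q_j(x)+\lambda(\|x\|_1-\mathbf 1^\top x)+C_\lambda$. Neither $C_\lambda$ nor the matrix size depends on $j$.*

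*(ii) For $Z=E(x')-\mu\nabla f(E(x))$,*
$$U^\top ZV=\mathrm{Diag}\big(\mu\lambda\mathbf 1+x'-\mu\nabla Q_j(x)\big).$$
*As $\lambda\to\infty$, the difference between this diagonal, sorted, and the $n$ leading singular values of $Z$ tends to zero, uniformly for bounded $x,x',\mu,1/\mu$.*

*(iii) For $\lambda$ large enough, Soft-Impute satisfies $\sigma_{r+1}(Z_t)\le\lambda-\tau/8$ and $\|X_t\|_F=O(1)$ for all $t$.*

### 3.5 The Lower Bound

Combining (4) with Propositions 3.2 and 3.3 gives the main result.

**Theorem 3.4.** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. For every $M\ge1$, every $\varepsilon_0>0$, and every SVD-based method with budget $M$ and precision $\varepsilon_0$, there are an instance of (1) and valid SVD answers such that:*

*(i) all Soft-Impute iterates have rank at most $80/\eta$, and they converge to a solution with $\|X_*\|_F\le C$;*

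*(ii) with probability at least $1/2$, the output $X$ of the method satisfies*
$$F(X)-F(X_*)\ge\frac1{C\,M^{1+\eta}}.$$

By (3), Soft-Impute has error $O(1/M)$ on these instances. Hence, in the cost model of [4], no SVD-based method improves the exponent of Soft-Impute on all problems where Soft-Impute has bounded rank.

In particular, error $O(1/T^2)$ requires $M\gtrsim T^{2/(1+\eta)}$. A method that achieves it in $T$ iterations must use SVDs of average rank $\gtrsim T^{1-2\eta}$. This is not caused by ties at the threshold, since Soft-Impute keeps the margin $\tau/8=M^{-O(1)}$ throughout.

## 4 General Smooth Losses

Theorem 3.4 restricts how new directions are found. For general smooth convex losses, no such restriction is needed.

A *first-order algorithm with budget $M$* may query the exact value and the full gradient of $f$ at any finite number of matrices. It may use randomness and unlimited computation. The only constraint is that the rows of all its queries and of its output together span a space of dimension at most $M$. For example, an algorithm that builds its iterates from $T$ matrices of rank $k$ has budget $kT$, however those matrices are computed.

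**Theorem 4.1.** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. For every $M\ge1$ and every first-order algorithm with budget $M$, there is a convex, $1$-Lipschitz smooth $f$ on $\mathbb R^{n\times n}$, with $n\le CM$, for which conclusions (i) and (ii) of Theorem 3.4 hold with $\lambda=1$.*

The new difficulty is that a single rank-one query can make every diagonal entry nonzero, and so try all candidates at once. We extend $Q_j$ to matrices so that candidate $j$ is detected only when the diagonal entry dominates its row. A space of dimension $M$ can supply such rows for at most $5M$ candidates.

The sparse analogue needs no extension.

**Corollary 4.2.** *Theorem 4.1 also holds for vectors, with the $\ell_1$-norm and a least squares loss. Here, rank is replaced by the number of nonzero entries, and the budget is the total number of coordinates used in the queries and the output.*

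## 5 Acceleration with a Rank Cap

### 5.1 The Proposed Algorithm

We now show that the lower bounds are essentially attained for every rank $k\le T$. Algorithm 1 is the accelerated scheme of Auslender and Teboulle [14] with a truncated SVT. When the cap is reached, the retained singular values are shrunk further, by half of the largest discarded excess over the threshold. Such a compromise between hard and soft thresholding is due to Liu and Barber [15].

**Algorithm 1** Rank-capped accelerated Soft-Impute.

**Require:** $\lambda$, rank cap $k$, smoothness constant $\rho$ of $f$.

1. $X_0=W_0=0$;
2. **for** $t=1,\dots,T$ **do**
3. $\quad\theta_t=2/(t+1)$, $\ \mu_t=t/(2\rho)$, $\ Y_t=(1-\theta_t)X_{t-1}+\theta_tW_{t-1}$;
4. $\quad$compute the leading $k+1$ singular triplets $(\sigma_i,u_i,v_i)$ of $W_{t-1}-\mu_t\nabla f(Y_t)$;
5. $\quad s=(\sigma_{k+1}-\mu_t\lambda)_+$, $\ W_t=\sum_{i\le k}(\sigma_i-\mu_t\lambda-s/2)_+\,u_iv_i^\top$;
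6. $\quad X_t=(1-\theta_t)X_{t-1}+\theta_tW_t$;
7. **end for**; **return** $X_T$.

### 5.2 Convergence and Time Complexity

**Theorem 5.1.** *Let $f$ be convex and $\rho$-Lipschitz smooth, and let $X_*$ minimize $F$. Then*
$$F(X_T)-F(X_*)\le\frac{2\rho\|X_*\|_F^2}{T(T+1)}+\frac{4\rho\|X_*\|_*^2}{k(T+1)}.$$

For matrix completion, the matrix in step 4 is sparse plus rank $k$, and the loop needs $X_t$ only on $\Omega$. The output is a sum of $T$ matrices of rank at most $k$.

If $X_*$ has rank $r$, then $\|X_*\|_*^2\le r\|X_*\|_F^2$, so $k=rT$ gives the $O(1/T^2)$ rate. These are the same orders of work as in conditional gradient sliding [8]. For bounded $r$ and $k\le T$, the error is $O(1/(kT))$. By Theorem 4.1, this is optimal up to a factor of order $(kT)^\eta$, even when Soft-Impute is known to have bounded rank.

## 6 Conclusion

In this paper, we showed that the low rank of the Soft-Impute iterates cannot in general be kept under acceleration. Momentum preserves the "sparse plus low-rank" form, but in the worst case the rank must grow enough to cancel essentially the whole gain. A rank cap attains the resulting trade-off.

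These are worst-case results, and they do not conflict with the speedups observed in [4]. The instances of Theorem 3.4 have many singular values near the threshold, and $\lambda$ is much larger than $\|X_*\|_F$. That theorem also does not cover methods that inspect $\Omega$ directly. Whether such methods can do better for the square loss is open, as is whether the factor $M^\eta$ can be removed at a fixed rank.

## References

[1] R. Mazumder, T. Hastie, and R. Tibshirani, "Spectral regularization algorithms for learning large incomplete matrices," *JMLR*, 2010.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[3] R. Tibshirani, "Proximal gradient descent and acceleration," lecture notes, as cited in [4].

[4] Q. Yao and J. T. Kwok, "Accelerated and inexact Soft-Impute for large-scale matrix and tensor completion," arXiv:1703.05487.

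[5] D. Garber, "On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems," arXiv:1902.01644.

[6] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls," *NeurIPS*, 2017.

[7] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423.

[8] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," *SIAM J. Optim.*, 2016.

[9] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[10] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," preprint, 2013.

[11] K. Fountoulakis and S. Yang, "Open problem: Running time complexity of accelerated $\ell_1$-regularized PageRank," *COLT*, 2022.

[12] D. Martínez-Rubio, E. Wirth, and S. Pokutta, "Accelerated and sparse algorithms for approximate personalized PageRank and beyond," *COLT*, 2023.

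[13] K. Fountoulakis and D. Martínez-Rubio, "Complexity of classical acceleration for $\ell_1$-regularized PageRank," preprint, 2026.

[14] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.

[15] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841.

## Appendix A: Proofs

### A.1 Proposition 3.1

For $Y=(1-e)\mathbf 1\mathbf 1^\top$, we have $Y-\nabla f(Y)=\mathbf 1\mathbf 1^\top+2A-eI$. Its eigenvalues are $n+4-e$ with eigenvector $\mathbf 1$, $4-e$ with multiplicity $n/3-1$, and $-2-e$.

If $0<e\le1$, only the first exceeds $\lambda=4$ in absolute value, and SVT returns $(1-e/n)\mathbf 1\mathbf 1^\top$. Hence Soft-Impute has $X_t=(1-n^{-t})\mathbf 1\mathbf 1^\top$.

AIS-Impute takes the same first step and then extrapolates to $\frac54(1-\frac1n)\mathbf 1\mathbf 1^\top$. There $-\frac14<e<0$, so exactly $n/3$ singular values exceed $4$. ∎

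### A.2 Proposition 3.2

All estimates are uniform in $i$, $j$ and $t$. The parameters satisfy

$$\alpha=\delta\kappa,\qquad \kappa^2/\alpha=\delta/N,\qquad \delta^{d/2}\le N^{-12}\le\alpha^6=4a. \tag{6}$$

**Part (i).** The Hessian of $\Psi$ has the quadratic form

$$x^\top\nabla^2\Psi\,x=(\tfrac14-\alpha)\|w\|^2+\kappa\bar z^2+B(x), \tag{7}$$

where

$$B(x)=\alpha\Big(\|w\|^2+\|z\|^2+y_1^2+\sum_{i=1}^d(y_i-y_{i+1})^2\Big)+\sum_{k=1}^2(1-q^k)p_k^2+B'(x).$$

Here $B'$ collects the products $w_iz_i$ and $w_ip_k$, so $|B'(x)|\lesssim\sqrt N\alpha^2\|x\|^2=o(\alpha)\|x\|^2$. Since $y_1^2+\sum_{i=1}^{d-1}(y_i-y_{i+1})^2\ge\|y\|^2/d^2$, there is $c_0>0$ such that

$$B(x)\ge\tfrac\alpha2\|z\|^2+c_0\alpha\|x\|^2. \tag{8}$$

Let $S=\bar z-z_j$. Then

$$x^\top K_jx=\frac14\Big(\sum_{i\ne j}z_i^2-\frac{S^2}n\Big)+\Big(\frac14-\alpha\Big)\|w\|^2+x^\top K'x, \tag{9}$$

where $x^\top K'x=S^2/(4n)+\kappa(2z_jS+S^2)+B(x)$. The first two terms of (9) are nonnegative. By (6), $2\kappa z_jS+\frac\alpha2z_j^2\ge-2\delta S^2/N$. As $n\le3N$ and $\delta=o(1)$, (8) gives

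$$K'\succeq c_0\alpha I,\qquad\text{and also}\qquad n\max_iK'_{ii}\le\tfrac14+o(1). \tag{10}$$

Hence $K_j\succeq c_0\alpha I$. Because $N\kappa=o(1)$, both $K_j$ and $\nabla^2\Psi$ are within $o(1)$, in spectral norm, of diagonal matrices with entries in $\{0,\frac14\}$. Both are therefore at most $I/3$.

The vector $b=-\nabla Q_j(0)$ does not depend on $j$, and $\|b\|\lesssim\alpha$. From $Q_j(x_*)\le Q_j(0)$, we get $\|x_*\|\le2\|b\|/(c_0\alpha)=O(1)$. The map in (5) is nonexpansive and fixes $x_*$, so $\|x(t)\|\le2\|x_*\|$.

**Part (ii).** Since $\nabla^2Q_0\succeq K_j$, the unconstrained minimizer of $Q_0$ also has norm $O(1)$. At this point, the terms $\tau\bar z$ and $\alpha^2\sum_iw_i(z_i+c_i(p))$ are $o(\alpha)$. By the Cauchy–Schwarz inequality and $N\alpha=o(1)$,

$$\inf Q_0\ge\min_{\bar z}\Big[\frac{\alpha(1-\bar z)^2}{2(d+1)}+\frac{\bar z^2}{8N}\Big]-o(\alpha)=\frac\alpha{2(d+1)}-o(\alpha).$$

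Now take $y_i=1-\frac i{d+2}$, $z_j=\frac1{d+2}$, $p=(1,1)$, and all other entries zero. This shows that $Q_j(x_*)\le\frac\alpha{2(d+2)}+\tau$, and (ii) follows.

**Part (iii).** Define the common drive on the candidates as

$$\gamma=\alpha y_d-(\alpha+\kappa)\bar z-\tau.$$

The updates in (5) are

$$\begin{aligned}
\hat y_i&=(1-2\alpha)y_i+\alpha(y_{i-1}+y_{i+1}),\\
\hat w_i&=\tfrac34w_i+\alpha^2(z_i+c_i(p)),\\
\hat z_i&=(\tfrac34-\alpha)z_i+\alpha^2w_i+\gamma\qquad(i\ne j),\\
\hat z_j&=(1-2\alpha)z_j+\alpha y_d+\alpha^2w_j-(\alpha+\kappa)S-\tau,\\
1-\hat p_k&=q^k(1-p_k)+O\big(\alpha^2\textstyle\sum_iw_i\big).
\end{aligned}$$

*The clock.* By (i), $z_i+c_i(p)=O(1)$, so $w_i\lesssim\alpha^2$ at all times. The error term in the clock update is thus $O(N\alpha^4)$. The positive part is $1$-Lipschitz, so summing a geometric series gives

$$p_k(t)=1-q^{kt}+O(N\alpha^3)=1-q^{kt}+o(\alpha^2).$$

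Hence $c_i(p(t))=\frac{\alpha^2}4-(q^t-q^{iL})^2+o(\alpha^2)$. For $t\ne iL$, we have $|q^t-q^{iL}|\ge\alpha q^{iL}=(1-o(1))\alpha$. Therefore

$$c_i(p(iL))=(\tfrac14+o(1))\alpha^2,\qquad c_i(p(t))\le-(\tfrac34-o(1))\alpha^2\quad(t\ne iL). \tag{11}$$

*The switches.* As long as $z_i=O(a)$, (11) and induction on $t$ give

$$\hat w_i(t)\le-\alpha^4/4\quad(t\ne iL),\qquad \alpha^2w_i(iL+1)=(1+o(1))a. \tag{12}$$

In particular, $w_i$ is nonzero only at time $iL+1$.

We now prove by induction that

$$\gamma(t)\le-\tau/2\quad\text{for all }t. \tag{13}$$

Assume that (13) holds before time $t$. Put $t_*=(N+1)L$, so that $\alpha t_*\le\delta^2$ and $\kappa t_*=o(1)$.

*The wrong candidates.* Let $i\ne j$, and consider times up to $t$. By (12) and (13), $z_i$ is zero until time $iL+1$ and at most $2a$ at time $iL+2$. It is then multiplied by at most $\frac34$ in each step. Since $2a(\frac34)^{L-3}\le\tau/4$, it is zero again from time $(i+1)L$ on. Thus at most one wrong candidate is nonzero at a time, and

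$$S\le2a,\qquad S=0\ \text{ from time }t_*\text{ on}. \tag{14}$$

*An upper bound on $y_d$ and $z_j$.* Suppose $t\le1/\alpha$. The update of $y$ is linear with nonnegative coefficients that sum to one. The contribution of $y_0=1$ to $y_d(t)$ is at most the probability that a walk, which steps left with probability $\alpha$, makes at least $d$ left steps in time $t$. Hence

$$y_d(t)\le(\alpha t)^d+\alpha\sum_{t'<t}\bar z(t'). \tag{15}$$

Also $z_j(t)\le\sum_{t'<t}(\alpha y_d(t')+\alpha^2w_j(t'))$. Summing the update of $w_j$ and using (11),

$$\sum_{t'<t}w_j(t')\le4\alpha^2\sum_{t'<t}z_j(t')+2\alpha^4.$$

Together with (14), these inequalities give

$$(y_d+z_j)(t)\le(\alpha t)^d+10a+2\alpha\sum_{t'<t}(y_d+z_j)(t').$$

The same holds at earlier times, so the discrete Grönwall inequality yields

$$y_d(t)+z_j(t)\lesssim a+(\alpha t)^d. \tag{16}$$

*Case 1: $t\le t_*$.* By (6), $(\alpha t)^d\le\delta^{2d}\lesssim\delta^2a$. Then (16) gives $z_j=O(a)$, so (12) also applies to $i=j$ in this period. By (14) and (15), $y_d(t)\lesssim\delta^2a$. Thus $\alpha y_d(t)\lesssim\delta\tau$, which proves (13).

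*Case 2: $t_*<t\le1/\alpha$.* From $\hat y_i\ge(1-2\alpha)y_i+\alpha y_{i-1}$, induction gives $y_i(t')\ge(1-2\alpha)^{t'}\binom{t'}i\alpha^i$. Unroll the inequality $z_j(t'+1)\ge\hat z_j(t')$, using this bound, the kick in (12), and (14):

$$z_j(t)\ge(1-2\alpha)^t\Big[\binom t{d+1}\alpha^{d+1}+\frac a2\Big]-4a\kappa t_*-\tau t. \tag{17}$$

Here $(1-2\alpha)^t\ge\frac18$, and the last two terms are $o(a)$. Thus $z_j(t)\gtrsim a+(\alpha t)^{d+1}$.

Every $\xi\ge0$ satisfies $\xi^d\le a+a^{-1/d}\xi^{d+1}$, and $a^{-1/d}\lesssim\delta^{-1/2}$ by (6). So (16) gives $y_d(t)\lesssim\delta^{-1/2}z_j(t)$. As $\alpha=\delta\kappa$, we get $\alpha y_d(t)\le\kappa z_j(t)$, and hence $\gamma(t)\le-\tau$.

*Case 3: $t>1/\alpha$.* Repeat the derivation of (17) over the last $\lfloor1/\alpha\rfloor$ steps, dropping the kick and the nonnegative starting values. This gives $z_j(t)\gtrsim1$, while $y_d(t)=O(1)$ by (i). Again $\alpha y_d(t)\le\kappa z_j(t)$.

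This proves (13). It follows that a wrong candidate has $\hat z_i(t)\le-\tau/4$ unless $iL<t<(i+1)L$, and that (12) always holds for its switch. The entries of $\hat x(t)$ above $-\tau/4$ are therefore among $y$, $p$, $z_j$, $w_j$, one other candidate and one other switch. There are at most $d+6$ of them. ∎

### A.3 Proposition 3.3

*Realizing the Hessian.* Choose an integer $P\ge3$ with $\nu\equiv2/P\le c_0\alpha$. Let $H=[h_1,\dots,h_n]$ be an orthogonal matrix with entries $\pm n^{-1/2}$, which exists because $n$ is a power of two.

For $e\in\mathbb R^n$, every diagonal entry of the block $H\,\mathrm{Diag}(e\circ x)H^\top$ equals $e^\top x/n$. The sum of its squared entries is therefore

- $\|e\circ x\|^2$ over the whole block;
- $(e^\top x)^2/n$ over the diagonal;
- $\|e\circ x\|^2-(e^\top x)^2/n$ over the off-diagonal entries.

The first two terms of (9) are of the third and first types. By (10), $K'-\nu I$ is positive semidefinite, so its form is a sum of $n$ terms of the second type. Hence $x^\top(K_j-\nu I)x/(1-\nu)$ is a sum of $n+2$ such terms, with vectors $e^1,\dots,e^{n+2}$.

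By (9) and (10), $\sum_l(e_i^l)^2\le\frac12+o(1)$ for each $i$. Add a vector $e^{n+3}$, with an unobserved block, so that each $\beta_i=(e_i^1,\dots,e_i^{n+3})$ is a unit vector.

Place the $n+3$ blocks side by side, and let $\Omega_0$ be the combined pattern. The resulting matrix is $E_0(x)=\sum_ix_ih_i(\beta_i\otimes h_i)^\top$. With $\mathcal L=\nu I+(1-\nu)P_{\Omega_0}$, polarization gives

$$\langle E_0(x'),\mathcal LE_0(x)\rangle=x'^\top K_jx. \tag{18}$$

Let $\mathcal V=\{\sum_ih_i(\xi_i\otimes h_i)^\top:\xi_i\in\mathbb R^{n+3}\}$. This is the set of matrices whose blocks are all diagonalized by $H$. Such a matrix has singular values $\|\xi_i\|$, and SVT rescales each $\xi_i$. The diagonal part of each block is a multiple of $I$. Thus both SVT and $\mathcal L$ preserve $\mathcal V$.

*Placing the data.* Let $\Gamma$ be the $P\times P$ cyclic shift, $A=(I+\Gamma)/2$, $\Pi=\mathbf 1\mathbf 1^\top/P$ and $A'=A-\Pi$. Then $A'\Pi=\Pi A'=0$ and $\|A'\|_\infty=\cos(\pi/P)<1$.

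Replace every entry by a $P\times P$ block. Observe the whole block if the entry is in $\Omega_0$, and only the support of $A$ otherwise. This defines $\Omega$. Set

$$O=E_0(\lambda\mathbf 1+b)\otimes A,\qquad u_i=h_i\otimes\frac{\mathbf 1}{\sqrt P},\qquad v_i=\beta_i\otimes h_i\otimes\frac{\mathbf 1}{\sqrt P},$$

where $b=-\nabla Q_j(0)$. Then $O$ is supported on $\Omega$, and $E(x)=E_0(x)\otimes\Pi$. Since $P_\Omega(X\otimes\Pi)=P_{\Omega_0}X\otimes\Pi+\nu P_{\Omega_0}^\perp X\otimes A$,

$$-\nabla f(X\otimes\Pi)=\big[E_0(\lambda\mathbf 1+b)-\mathcal LX\big]\otimes\Pi+\big[E_0(\lambda\mathbf 1+b)-\nu P_{\Omega_0}^\perp X\big]\otimes A'. \tag{19}$$

**Part (i).** By (18),

$$f(E(x))=\tfrac12x^\top K_jx-(\lambda\mathbf 1+b)^\top x+\tfrac12\|\lambda\mathbf 1+b\|^2\|A\|_F^2.$$

Also $\|E(x)\|_*=\|x\|_1$, and neither $b$ nor $Q_j(0)$ depends on $j$. This gives (i).

**Part (ii).** The formula for $U^\top ZV$ follows from (18), (19) and the invariance of $\mathcal V$. Below, $O_N(\cdot)$ refers to $\lambda\to\infty$, with constants that may depend on $N$ and on the bounds for $x,x',\mu,1/\mu$.

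By (19), $Z$ is the sum of a $\Pi$-part and an $A'$-part, with orthogonal row spaces and orthogonal column spaces. The $A'$-part has spectral norm at most $\mu\lambda\cos(\pi/P)+O_N(1)$. The $\Pi$-part lies in $\mathcal V\otimes\Pi$, and has

$$\xi_i=\mu\lambda\beta_i+O_N(1),\qquad \beta_i^\top\xi_i=\mu\lambda+[x'-\mu\nabla Q_j(x)]_i.$$

Hence

$$\|\xi_i\|=\beta_i^\top\xi_i+O_N(1/\lambda),\qquad \xi_i/\|\xi_i\|=\beta_i+O_N(1/\lambda). \tag{20}$$

For large $\lambda$, the $\|\xi_i\|$ are the $n$ leading singular values of $Z$. This proves (ii).

**Part (iii).** Let $X$ range over a bounded subset of $\mathcal V$. For large $\lambda$, SVT removes the $A'$-part in (19), so Soft-Impute maps $X\otimes\Pi$ to $\mathcal T(X)\otimes\Pi$, where

$$\mathcal T(X)=\mathrm{SVT}_\lambda\big(X-\mathcal LX+E_0(\lambda\mathbf 1+b)\big)\in\mathcal V.$$

SVT is nonexpansive, so $\mathcal T$ is $(1-\nu)$-Lipschitz. By (20) and Proposition 3.2(i),

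$$\mathcal T(E_0(x(t)))=E_0(x(t+1))+O_N(1/\lambda)$$

uniformly in $t$. Induction and a geometric series give $\sup_t\|X_t-E(x(t))\|_F=O_N(1/\lambda)$. In particular, $\|X_t\|_F=O(1)$.

The matrix $Z_t$ is then within $O_N(1/\lambda)$ of $E(x(t))-\nabla f(E(x(t)))$. By (ii) and Proposition 3.2(iii), $\sigma_{r+1}(Z_t)\le\lambda-\tau/4+O_N(1/\lambda)$, and (iii) follows. ∎

### A.4 Theorem 3.4

Take the smallest admissible $N\ge10M$ that is large enough for Propositions 3.2 and 3.3. Then $N\lesssim M$ and $\alpha\gtrsim M^{-1-\eta}$. Consider the $N$ instances of Proposition 3.3, with a common large $\lambda$. Conclusion (i) holds for all of them, by Proposition 3.3(iii).

We answer every SVD request with columns of $U$ and $V$, so all available matrices have the form $E(x)$. For $Y=E(x)$ and $Y'=E(x')$, return the pairs $(u_i,v_i)$ for the $k$ largest entries of $x'-\mu\nabla Q_j(x)$, in decreasing order and breaking ties by index. By Proposition 3.3(ii), these answers are valid when $\lambda$ is large enough in terms of $N$ and $\varepsilon_0$.

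Fix the random choices of the method. Consider the reference run in which all answers and objective values are computed by the same formulas, with $Q_0$ in place of $Q_j$. This run does not depend on $j$, and it lists at most $M$ of the $n$ coordinates.

Suppose it never lists the coordinate $z_j$. By (4), Proposition 3.3(i) and induction, it coincides with the run on instance $j$. The output is then $E(x)$ with $z_j=0$, and Proposition 3.2(ii) gives

$$F(E(x))-F(X_*)\ge F(E(x))-F(E(x_*))\ge Q_0(x)-Q_j(x_*)\gtrsim\alpha.$$

For uniformly random $j$, this happens with probability at least $1-M/N\ge\frac12$. By averaging, the same is true for some fixed $j$. ∎

### A.5 Theorem 4.1 and Corollary 4.2

Choose $N$ as in Appendix A.4. For $X\in\mathbb R^{n\times n}$, let $x=(y,p,w,z)$ be its diagonal. Let $\zeta_i\in\mathbb R^{n-1}$ contain the off-diagonal entries in the row of $z_i$. We say that $X$ *tests* $i$ if $|z_i|>\|\zeta_i\|/2$.

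*The loss.* Let $\phi$ be the convex conjugate of

$$\phi^*(\psi,\omega)=(|\psi|+\|\omega\|)^2+\psi^2+\|\omega\|^2,\qquad(\psi,\omega)\in\mathbb R\times\mathbb R^{n-1}.$$

As $\phi^*$ is $2$-strongly convex, $\phi$ is $\frac12$-Lipschitz smooth. Taking $\omega=0$ in the conjugate shows that $\phi(z_i,\zeta_i)\ge z_i^2/8$. Define

$$G_0(X)=\Psi(x)+\sum_i\phi(z_i,\zeta_i),\qquad \tilde G_j(X)=Q_j(x)+\frac14\sum_i\|\zeta_i\|^2.$$

Both functions are convex and $1$-Lipschitz smooth, and both are at least $Q_j(x)$.

Let $G_j$ be the largest convex function below both. Its conjugate $\max(G_0^*,\tilde G_j^*)$ is proper and $1$-strongly convex, so $G_j$ is $1$-Lipschitz smooth. Instance $j$ is $f(X)=G_j(X)-\mathrm{tr}(X)$, with $\lambda=1$.

*Soft-Impute.* We have $Q_j(x)\le G_j(X)\le\tilde G_j(X)$, with equality at diagonal matrices. Hence $\nabla G_j(\mathrm{Diag}(x))=\mathrm{Diag}(\nabla Q_j(x))$.

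Recall that $K_j$ is within $o(1)$ of a diagonal matrix with entries in $\{0,\frac14\}$. So all entries of $\hat x(t)$ are at least $-o(1)$, and

$$\mathrm{SVT}_1\big(\mathrm{Diag}(\mathbf 1+\hat x(t))\big)=\mathrm{Diag}(x(t+1)).$$

Thus $X_t=\mathrm{Diag}(x(t))$. Conclusion (i) follows from Proposition 3.2, and $F(X_*)=Q_j(x_*)$.

*Untested candidates stay hidden.* Suppose $X$ does not test $j$. We claim that $G_j$ and $G_0$ have the same value and gradient at $X$. Let $\Lambda$ be the tangent plane of $G_0$ at $X$. It suffices to show $\Lambda\le\tilde G_j$, because then $\Lambda\le G_j\le G_0$.

Let $(\psi_i,\omega_i)=\nabla\phi(z_i,\zeta_i)$. From $(z_i,\zeta_i)\in\partial\phi^*(\psi_i,\omega_i)$, we get $|z_i-4\psi_i|\le2\|\omega_i\|$. Moreover,

$$\partial\phi^*(0,\omega)=[-2\|\omega\|,2\|\omega\|]\times\{4\omega\},$$

so $|z_j|\le\|\zeta_j\|/2$ implies $(\psi_j,\omega_j)=(0,\zeta_j/4)$.

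Take any $X'$, and put $\Delta_i=z_i'-z_i$. The tangent plane of the $i$th term $\phi$ takes the value $\Lambda_i=\psi_iz_i'+\omega_i^\top\zeta_i'-\phi^*(\psi_i,\omega_i)$ at $X'$. Using $\frac14\|\zeta_i'\|^2-\omega_i^\top\zeta_i'\ge-\|\omega_i\|^2$,

$$\tfrac18z_i'^2+\tfrac14\|\zeta_i'\|^2-\Lambda_i\ge\tfrac18(z_i'-4\psi_i)^2+\|\omega_i\|^2\ge\tfrac1{12}\Delta_i^2\qquad(i\ne j),$$

$$\tfrac14\|\zeta_j'\|^2-\Lambda_j\ge\|\omega_j\|^2\ge\tfrac14z_j^2.$$

Now let $S=\sum_{i\ne j}\Delta_i$. By (7) and (8), $\Psi(x')$ exceeds the tangent plane of $\Psi$ at $x$ by at least $\frac\kappa2(\Delta_j+S)^2+\frac\alpha4\Delta_j^2$. Adding these bounds,

$$\begin{aligned}
\tilde G_j(X')-\Lambda(X')&\ge\frac\kappa2(\Delta_j+S)^2+\frac\alpha4\Delta_j^2+\frac{S^2}{12N}+\frac{z_j^2}4-\frac\kappa2(z_j+\Delta_j)^2\\
&\ge\frac\alpha4\Delta_j^2+\kappa\Delta_j(S-z_j)+\frac{S^2}{12N}+\frac{z_j^2}8\\
&\ge-\frac\delta N(S-z_j)^2+\frac{S^2}{12N}+\frac{z_j^2}8.
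\end{aligned}$$

This is nonnegative when $\delta\le\frac1{24}$, which we may assume. The claim follows.

*Counting.* Fix the random choices of the algorithm, and run it on $G_0-\mathrm{tr}$. Let $\mathcal P$ be the orthogonal projector onto the span of the rows of its queries and output.

If one of these matrices tests $i$, then the diagonal entry of $\mathcal P$ at the position of $z_i$ is at least $z_i^2/(z_i^2+\|\zeta_i\|^2)>\frac15$. Since $\mathrm{tr}(\mathcal P)\le M$, at most $5M\le N/2$ candidates are tested.

For an untested $j$, the run on instance $j$ is identical. Its output satisfies

$$F(X)=G_0(X)+\|X\|_*-\mathrm{tr}(X)\ge Q_0(x).$$

Conclusion (ii) follows from Proposition 3.2(ii) and averaging over $j$.

*The corollary.* Take $f(x)=Q_j(x)-\mathbf 1^\top x$ and the regularizer $\|x\|_1$. Since $K_j\succ0$, $f$ is a least squares loss up to an additive constant. As above, the proximal gradient iterates are $x(t)$. The run of the algorithm on $Q_0(x)-\mathbf 1^\top x$ uses at most $M$ candidates. By (4), it coincides with the run on instance $j$ for every unused $j$, and we conclude in the same way. ∎

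### A.6 Theorem 5.1

Let $R=W_{t-1}-\mu_t\nabla f(Y_t)-W_t$. By step 5,

$$\|R\|_\infty\le\mu_t\lambda+s,\qquad \langle R,W_t\rangle=(\mu_t\lambda+s/2)\|W_t\|_*,\qquad \|W_t\|_*\ge ks/2.$$

Hence

$$\langle R,X_*-W_t\rangle-\mu_t\lambda\big(\|X_*\|_*-\|W_t\|_*\big)\le s\|X_*\|_*-\frac{ks^2}4\le\frac{\|X_*\|_*^2}k.$$

Write $\ell_t(X)=f(Y_t)+\langle\nabla f(Y_t),X-Y_t\rangle+\lambda\|X\|_*$. This function is convex and at most $F(X)$. Expanding the inner product above gives

$$\mu_t\ell_t(W_t)+\tfrac12\|W_t-W_{t-1}\|_F^2+\tfrac12\|W_t-X_*\|_F^2\le\mu_tF(X_*)+\tfrac12\|W_{t-1}-X_*\|_F^2+\frac{\|X_*\|_*^2}k. \tag{21}$$

Let $A_t=t(t+1)/(4\rho)$. Then $A_t-A_{t-1}=\theta_tA_t=\mu_t$ and $\rho\theta_t^2A_t\le1$. Since $X_t-Y_t=\theta_t(W_t-W_{t-1})$, smoothness of $f$ and convexity of $\ell_t$ give

$$A_tF(X_t)\le A_{t-1}F(X_{t-1})+\mu_t\ell_t(W_t)+\tfrac12\|W_t-W_{t-1}\|_F^2.$$

Together with (21), this shows that $A_t(F(X_t)-F(X_*))+\frac12\|W_t-X_*\|_F^2$ increases by at most $\|X_*\|_*^2/k$ in each iteration. It starts at $\frac12\|X_*\|_F^2$. Dividing by $A_T$ gives the result. ∎
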